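# The Size of Instance Query Rewritings on Bounded ABoxes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large a rewriting of an ontology-mediated query (OMQ) into an instance query must be if it only has to be correct on ABoxes with at most $n$ individuals. We study fixed unary OMQs based on $\mathcal{ALCI}$ and connected unions of conjunctive queries, and allow rewritings to change the TBox and use fresh symbols. A decidable graph-theoretic criterion sorts these OMQs into four levels. The optimal size is bounded on the first level, $\Theta(n)$ on the second, and $n^{2-o(1)}$ on the fourth. All OMQs on the third level have the same growth exponent $\kappa$, that of a four-clique query. We prove $3/2\le\kappa\le2$ but do not determine $\kappa$.

## 1 Introduction

An ontology-mediated query (OMQ) pairs a database query with an ontology and returns the answers that hold in all models of the data and the ontology [Bienvenu et al., 2014]. With description logic ontologies, the query is typically a union of conjunctive queries (UCQ) or an instance query (IQ) $C(x)$. Reasoners for expressive logics support IQs much better than UCQs, so it is attractive to rewrite the latter into the former. Zolin [2007] noticed that a fresh concept name enables an IQ to close a cycle through the answer variable. Kikot and Zolin [2013] turned this into a rewriting of every connected conjunctive query (CQ) whose cycles all contain that variable. Feier, Lutz and Wolter [2018] proved that, up to equivalence, only unions of such queries can be rewritten, even in the presence of an $\mathcal{ALCI}$-TBox and an ABox signature. For example, $\exists y\,s(x,y)\wedge r(y,y)$ has no rewriting.

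This negative result concerns all ABoxes at once. A reasoner, however, is run on an ABox whose size is known. On ABoxes with at most $n$ individuals, the query above has the same answers as the IQ
$$\exists s.\bigsqcap_{i\le n}(P_i\to\exists r.P_i)\,(x).$$
Since $\log n$ concept names suffice to tell $n$ individuals apart, one might hope for something much shorter. One might also expect the exponent of $n$ to grow without bound as queries become more cyclic. We show that neither is the case.

Our aim is to classify the size $s_Q(n)$ of the smallest such rewriting, for every unary OMQ $Q$ based on an $\mathcal{ALCI}$-TBox, any ABox signature, and a connected UCQ. Size $O(n^2)$ always suffices, and below this bound there are two gaps. If $s_Q$ is unbounded, then it is $\Omega(n)$. If it is not $O(n)$, then it is $\Omega(n^{3/2}/\log n)$. Linear size is possible exactly when $Q$ is equivalent to an OMQ in whose CQs, after deleting the answer variable, each block has a vertex that meets all its cycles. Beyond this class the size is almost quadratic, unless subdivisions of the clique $K_4$ are the only obstacle. In that case the exponent is a constant $\kappa\in[3/2,2]$ that does not depend on $Q$. The level of an OMQ is decidable. For CQs with the empty TBox and full signature, it can be read off the core.

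The characterization of Feier et al. describes our lowest level. Its proof uses the high-girth ABoxes of Feder and Vardi [1998], which separate acyclic queries from cyclic ones but do not distinguish between cyclic ones. We instead eliminate query matches one at a time, in the spirit of the partite construction of Nešetřil and Rödl [1979]. Each step uses a blow-up that generalizes one of Kikot and Zolin. The process must get stuck, and where it does we find one of four small graph problems embedded in $Q$.

For these problems we use ideas from distributed computing. The quadratic upper bound follows the universal local certificate of Göös and Suomela [2016]. The lower bounds borrow set disjointness and Ruzsa–Szemerédi graphs from work on subgraph detection [Drucker et al., 2014; Czumaj and Konrad, 2018]. The gadgets there do not give our bounds, since an IQ can pass different information along every edge of a matching. We use order relations and Ramsey graphs to prevent this. Known succinctness results for OMQ rewritings [Bienvenu et al., 2018] and modal axioms [Balbiani et al., 2018] vary the query or frame property, whereas we fix the OMQ and vary the size of the data.

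Complete proofs are given in the appendix.

## 2 Preliminaries

Our notation follows [Baader et al., 2017] and [Feier et al., 2018]. An OMQ is a triple $Q=(\mathcal T,\Sigma,q(x))$ of a TBox, an ABox signature and a query. For a $\Sigma$-ABox $\mathcal A$, we write $\mathcal A\models Q(a)$ if $\mathcal I\models q(a)$ for all models $\mathcal I$ of $\mathcal A$ and $\mathcal T$. ABoxes are finite and are also viewed as interpretations. For convenience, they may have individuals that occur in no assertion. A *role* is a role name or its inverse, and $r^-(y,z)$ stands for $r(z,y)$.

A *match* of a CQ $p(x)$ at $d$ is a homomorphism from $p$ that sends $x$ to $d$. A *contraction* of $p(x)$ results from identifying zero or more variables, where the class of $x$ remains the answer variable. The *graph* of $p$ is the undirected multigraph with the variables as vertices and one edge per role atom. Loops and pairs of parallel edges count as cycles.

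From now on, $Q=(\mathcal T,\Sigma,q(x))$ has an $\mathcal{ALCI}$-TBox and a unary UCQ all of whose CQs are connected. Constants in asymptotic notation may depend on $Q$. The *size* of a syntactic object is its number of symbols, each name counting as one.

**Definition 1.** An *$n$-rewriting* of $Q$ is an OMQ $(\mathcal T',\Sigma,C(x))$, with $\mathcal T'$ and $C$ formulated in $\mathcal{ALCI}$, that has the same answers as $Q$ on every $\Sigma$-ABox that is consistent with $\mathcal T$ and has at most $n$ individuals. The least size of an $n$-rewriting is $s_Q(n)$. We call $Q$ *IQ-rewritable* if one OMQ is an $n$-rewriting for all $n$.

The *exponent* of a function $f$ is $\limsup_n \log f(n)/\log n$. The claims in the following example are instances of Theorems 3 and 5.

**Example 2.** Let the TBox be empty and the signature full.

(1) For $\exists y\,s(x,y)\wedge r(y,y)$, the rewriting from the introduction is optimal up to a constant factor.

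(2) Let $q(x)$ consist of the atoms
$$s(x,y_1),\ r_1(y_1,y_2),\ r_2(y_3,y_4),\ r_3(y_1,y_3),\ r_4(y_1,y_3),\ r_5(y_2,y_4),\ r_6(y_2,y_4).$$
Although $q$ has treewidth two, $s_Q(n)=n^{2-o(1)}$. After dropping any one of the atoms that use $r_1,\dots,r_6$ while keeping the query connected, $s_Q(n)=\Theta(n)$.

## 3 Characterizations

We first state the classification for arbitrary TBoxes and then simplify it for the empty TBox.

### 3.1 The General Case

A *block* of a multigraph is a loop, a bridge, or a maximal 2-connected loopless subgraph, where two vertices joined by parallel edges count as 2-connected. A *feedback vertex* of a graph is a vertex that lies on all its cycles. The *level* of a multigraph is the first number in the following list that applies:

- 0, if it is a forest;
- 1, if each block has a feedback vertex;
- 2, if each block has a feedback vertex or is a subdivision of $K_4$;
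- 3, otherwise.

The level of a CQ $p(x)$ is that of $G^-_p$, the graph of $p$ with $x$ deleted. Let $q_\ell$ be the union of all contractions of CQs in $q$ that have level at most $\ell$, and let $Q_\ell=(\mathcal T,\Sigma,q_\ell)$. Then $Q_0\subseteq Q_1\subseteq Q_2\subseteq Q_3\equiv Q$. The *level of $Q$* is the least $\ell$ with $Q\equiv Q_\ell$.

**Theorem 3.** *There is a constant $\kappa\in[3/2,2]$ such that every unary OMQ $Q$ based on $\mathcal{ALCI}$ and a connected UCQ satisfies $s_Q(n)=O(n^2)$ and the following:*

1. *if $Q$ has level 0, then it is IQ-rewritable;*
2. *if $Q$ has level 1, then $s_Q(n)=\Theta(n)$;*
3. *if $Q$ has level 2, then $s_Q$ has exponent $\kappa$ and $s_Q(n)=\Omega(n^{3/2}/\log n)$;*
4. *if $Q$ has level 3, then $s_Q(n)\ge n^2/2^{O(\sqrt{\log n})}$.*

Point 1 is due to Feier et al. Together with Points 2 to 4, it strengthens their characterization as follows.

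**Corollary 4.** *For OMQs as in Theorem 3, $s_Q(n)=o(n)$ iff $Q$ is IQ-rewritable, and $s_Q(n)=O(n)$ iff $Q\equiv Q_1$.*

We outline the proof. For the upper bounds, a model that refutes the IQ has to give names to its elements. Blocks are handled separately, and a block with a feedback vertex needs one concept for each possible name of that vertex. For an arbitrary block, the model must carry a table of size $O(n^2)$ that describes the data, and the TBox searches this table for a match.

The lower bounds rest on four multigraphs, which we call *patterns*:

- $H_\circ$, a single loop;
- $K_4$;
- $H_\square$, a four-cycle with two opposite edges doubled;
- $H_\triangle$, a triangle with all edges doubled.

A graph of level greater than $\ell$ has a minor in $\mathcal H_\ell$, where $\mathcal H_0=\{H_\circ\}$, $\mathcal H_1=\{K_4,H_\square,H_\triangle\}$ and $\mathcal H_2=\{H_\square,H_\triangle\}$. The main step shows that if $Q\not\equiv Q_\ell$, then rewritings of $Q$ can be used to test for the absence of some fixed pattern from $\mathcal H_\ell$. It then remains to bound the cost of these four tests.

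### 3.2 The Case of the Empty TBox

Without a TBox, no equivalence of OMQs needs to be checked. Recall that the *core* of a CQ is its smallest equivalent subquery.

**Theorem 5.** *If $\mathcal T$ is empty, $\Sigma$ is full and $q$ is a connected CQ, then the level of $Q$ is the level of the core of $q$.*

A CQ that repeats no role name is its own core, so all four levels occur. In particular, $\kappa$ is the exponent of $s_Q$ for the query $\exists y_1\dots y_4\; s(x,y_1)\wedge\bigwedge_{i<j}r_{ij}(y_i,y_j)$.

## 4 Complexity

The characterization makes the growth of $s_Q$ accessible to algorithms.

**Theorem 6.** *Let $\ell\in\{1,2\}$. For OMQs as in Theorem 3, deciding whether the level is at most $\ell$ is in 2NExpTime. For OMQs as in Theorem 5, it is NP-complete.*

For $\ell=1$, this is the problem of deciding whether rewritings of linear size exist. The first claim reduces to OMQ containment, and hardness in the second comes from 3-colorability.

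## 5 Functional Roles

The gap below linear size disappears when functionality assertions are admitted.

**Example 7.** Let $\mathcal T=\{\mathsf{func}(s_1),\mathsf{func}(s_2)\}$ and $q(x)=\exists y\exists z\; r(x,y)\wedge s_1(y,z)\wedge s_2(y,z)$. By Theorem 13 of [Feier et al., 2018], no $\mathcal{ALCI}$-IQ is equivalent to $q$ over $\mathcal T$. On consistent ABoxes with at most $n$ individuals, however, $q$ has the same answers over $\mathcal T$ as
$$\exists r.\Big(\exists s_1.\top\sqcap\exists s_2.\top\sqcap\bigsqcap_{i\le\lceil\log_2 n\rceil}(\exists s_1.P_i\leftrightarrow\exists s_2.P_i)\Big)(x).$$
Indeed, a match of $q$ makes this concept true in every model. If there is no match, the ABox becomes a countermodel once the $P_i$ encode its individuals in binary.

## 6 Conclusion

For $\mathcal{ALCI}$ and connected UCQs, the size of IQ-rewritings on bounded ABoxes has at most four possible exponents. The value of $\kappa$ remains open. If $\kappa=2$, then only three exponents occur, and otherwise subdivisions of $K_4$ give rise to a class of their own. It would also be interesting to find all growth rates that are possible with functional roles.

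# Appendix

## A Some Technical Preliminaries

We begin with the graph theory. The following lemma is close to the description of graphs with a feedback vertex by excluded minors [Dinneen et al., 2001].

**Lemma 8.** *Let $\ell\le2$. Every multigraph of level greater than $\ell$ has a subgraph $F$ such that each edge of $F$ lies on a cycle of $F$, and contracting a forest in $F$ yields a member of $\mathcal H_\ell$.*

*Proof.* It suffices to find a minor in $\mathcal H_\ell$. Since each pattern is a single block with a cycle, a minimal subgraph with that minor has no bridge and is as required. The case $\ell=0$ is clear. For the others, we show that a block $G$ without a feedback vertex is a subdivision of $K_4$ or has $H_\square$ or $H_\triangle$ as a minor.

If $G$ has two vertex-disjoint cycles, Menger's theorem gives two disjoint paths between them, and we obtain $H_\square$.

If $G$ properly contains a subdivision $S$ of $K_4$, then by 2-connectivity some path has two distinct ends in $S$ and no other vertex or edge in $S$. We can contract $S$ to $K_4$ so that these ends stay distinct. This gives $K_4$ with one edge doubled, and contracting the opposite edge gives $H_\triangle$.

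In the remaining case, $G$ has no two disjoint cycles and no subdivision of $K_4$, hence no $K_4$ minor. Suppress vertices of degree two until all degrees are at least three. This preserves all our assumptions. Call a pair of vertices *double* if it is joined by parallel edges. Any two double pairs intersect. If three of them form a triangle, we have found $H_\triangle$. Otherwise some vertex $z$ belongs to all double pairs.

A simple graph with at least two vertices and no $K_4$ minor has two vertices of degree at most two [Diestel, 2017, Section 7.3]. So some $w\ne z$ has at most two neighbors in $G$. As $w$ has degree at least three, $\{w,z\}$ is double, and $w$ has degree at most one in $G-z$. Since $z$ is not a feedback vertex, $G-z$ has a cycle. This cycle avoids $w$ and is thus disjoint from a cycle on $\{w,z\}$, a contradiction. ∎

We next introduce a normal form for IQs that separates reasoning about single elements from conditions on edges. A concept is *Boolean* if it contains no roles.

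For a signature $\Theta$, a *$\Theta$-filter* $\mathfrak F$ consists of

- an $\mathcal{ALCI}$-TBox $\mathcal O$ and a concept $D$, whose role names are not in $\Theta$ and are called *auxiliary*;
- a finite set of *constraints* $(E,r,E')$, with $E,E'$ Boolean and $r\in\Theta$;
- a set of *global* concept names.

A *color* is the set of concept names from $\mathfrak F$ and $\Theta$ that hold at some instance of $D$ in some model of $\mathcal O$. A *run* on an interpretation $\mathcal J$ assigns a color $c(d)$ to each element $d$ such that

1. $d\in A^{\mathcal J}$ implies $A\in c(d)$, for all $A\in\Theta$;
2. there are no constraint $(E,r,E')$ and $(d,d')\in r^{\mathcal J}$ with $c(d)\models E$ and $c(d')\models E'$;
3. all $c(d)$ contain the same global names.

Runs can be pulled back along homomorphisms. We write $(E,r^-,E')$ for $(E',r,E)$.

Filters can be assembled in the following ways, each at linear cost.

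*Copies.* Given several filters, rename their concept names and auxiliary roles apart, unite their TBoxes, constraints and global names, and conjoin their concepts $D$. The colors of the result are exactly the unions of one color from each copy. To see this, take the Cartesian product of models, letting each symbol read or change only its own coordinate.

*Conditions.* We may add new concept names and conjoin Boolean concepts to $D$.

*Rules.* We may impose $C\sqsubseteq E$, where $E$ is Boolean and $C$ is built from Boolean concepts by $\sqcap$ and $\exists r$, for roles $r$ over $\Theta$. Here concept names are read from the colors. To do so, replace each innermost $\exists r.E'$ by a new name $B$, add the constraint $(\neg B,r,E')$, and repeat until a Boolean condition remains. Every run then satisfies the rule, and every run of the old filter that satisfies the rule extends to the new names.

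Throughout, $X$ is a fresh concept name that marks the candidate answer.

**Lemma 9.** *For each $Q'=(\mathcal T',\Sigma,C(x))$ formulated in $\mathcal{ALCI}$, there is a $(\Sigma\cup\{X\})$-filter of size $O(|Q'|)$ without global names that has a run on $\mathcal A\cup\{X(a)\}$ iff $\mathcal A\not\models Q'(a)$.*

*Proof.* Assume that only $\neg,\sqcap,\exists$ are used. Take a name $A_E$ for each subconcept $E$, with $A_E=E$ for concept names, and an auxiliary copy $r'$ of each role $r$. Let $\mathcal O$ contain
$$A_{\neg E}\equiv\neg A_E,\qquad A_{E\sqcap E'}\equiv A_E\sqcap A_{E'},\qquad A_{\exists r.E}\equiv\exists r'.A_E,$$
and $A_E\sqsubseteq A_{E'}$ for each $E\sqsubseteq E'$ in $\mathcal T'$. Let $D=\neg X\sqcup\neg A_C$. Add the constraint $(\neg A_{\exists r.E},r,A_E)$ for each subconcept $\exists r.E$ with $r$ over $\Sigma$.

A countermodel to $\mathcal A\models Q'(a)$ induces a run. Conversely, given a run $c$, attach to each individual $b$ a separate model of $\mathcal O$ in which $b$ has color $c(b)$. Rename each $r'$ to $r$ and add the role assertions of $\mathcal A$. By the constraints and induction on $E$, the concepts $E$ and $A_E$ have the same extension. We thus have a countermodel. ∎

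For the converse translation we need small countermodels. We use finite controllability [Bárány et al., 2014, Theorem 1.2]: a guarded sentence entails a Boolean UCQ iff it does so over finite structures. Let $\Theta_Q=\Sigma\cup\mathsf{sig}(\mathcal T)\cup\mathsf{sig}(q)$.

**Lemma 10.** *There is a constant $\gamma$ such that whenever $\mathcal A\not\models Q(a)$, some countermodel has at most $\gamma\,|\mathsf{ind}(\mathcal A)|$ elements.*

*Proof.* Let $k$ bound the number of variables of the CQs in $q$. The *profile* of an element records which subconcepts of $\mathcal T$ and concept names in $\Theta_Q$ hold at it, and which connected unary CQs over $\Theta_Q$ with at most $k$ variables hold at it. There are finitely many profiles.

For each profile realized in a model of $\mathcal T$, fix a finite model of $\mathcal T$ with a root that satisfies the same concepts and no additional such CQs. To obtain it, apply finite controllability to $\mathcal T$ and a sentence stating that some element with a fresh mark satisfies exactly these concepts. As the UCQ, take the statement that a marked element satisfies one of the missing CQs. Let $\gamma$ bound the size of these models.

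Let $\mathcal I$ be a countermodel. Attach to each individual $b$ a separate copy $\mathcal J_b$ of the model for its profile in $\mathcal I$, with root $b$, and add the role assertions of $\mathcal A$. By induction, all subconcepts of $\mathcal T$ keep their truth values in each $\mathcal J_b$. So the result is a model of $\mathcal A$ and $\mathcal T$.

Suppose that a CQ $p$ in $q$ has a match at $a$ in this model. For each $b$, take the atoms mapped into $\mathcal J_b$ and identify the variables mapped to $b$. Since $p$ is connected, this gives a connected CQ that holds at the root of $\mathcal J_b$, and hence at $b$ in $\mathcal I$. These matches combine to a match of $p$ at $a$ in $\mathcal I$, a contradiction. ∎

**Lemma 11.** *Let $\mathfrak F$ be a $(\Theta_Q\cup\{X\})$-filter such that*

1. *$\mathfrak F$ has no run on $\mathcal J$ if $\mathcal J\models q(d)$ for some $d\in X^{\mathcal J}$;*
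2. *$\mathfrak F$ has a run on $\mathcal J$ if $|\Delta^{\mathcal J}|\le\gamma n$, $X^{\mathcal J}=\{d\}$ and $\mathcal J\not\models q(d)$.*

*Then $Q$ has an $n$-rewriting of size $O(|\mathfrak F|)$, which depends only on $Q$ and $\mathfrak F$.*

*Proof.* Rename each concept name $A$ of $\mathfrak F$ to a fresh $\hat A$, and take a fresh $U$. The IQ is $\neg(U\sqcap X)(x)$. The TBox $\mathcal T'$ consists of $\hat{\mathcal O}$ and the inclusions
$$U\sqsubseteq\hat D\sqcap\forall r.U,\qquad U\sqcap A\sqsubseteq\hat A,\qquad U\sqcap\hat W\sqsubseteq\forall r.\hat W,$$
for all roles $r$ over $\Theta_Q$, all $A\in\Theta_Q\cup\{X\}$ and all global $W$. It also contains $U\sqcap\hat E\sqcap\exists r.\hat E'\sqsubseteq\bot$ for each constraint $(E,r,E')$, and $U\sqcap C_1\sqsubseteq C_2$ for each $C_1\sqsubseteq C_2$ in $\mathcal T$.

Suppose that $a$ satisfies $U\sqcap X$ in a model of $\mathcal T'$ and $\mathcal A$, where $\mathcal A$ is consistent with $\mathcal T$. Let $\mathcal J$ be the connected component of $a$ with respect to the roles over $\Theta_Q$. It is a model of $\mathcal T$ and of the component of $a$ in $\mathcal A$. It carries a run, so $\mathcal J\not\models q(a)$. Add a disjoint model of $\mathcal T$ and the remaining components of $\mathcal A$. Since $q$ is connected, this shows $\mathcal A\not\models Q(a)$.

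Conversely, let $\mathcal A\not\models Q(a)$ with $|\mathsf{ind}(\mathcal A)|\le n$. Take a countermodel $\mathcal J$ from Lemma 10, put $X^{\mathcal J}=\{a\}$, and take a run on it. Attach to each element a model of $\hat{\mathcal O}$ that witnesses its color, and interpret $U$ as $\Delta^{\mathcal J}$. This gives a model of $\mathcal T'$ and $\mathcal A$ in which $a$ satisfies $U\sqcap X$. ∎

Finally, view each pattern $H$ as an ABox by orienting its edges and giving each edge $e$ its own role name $r_e$. An ABox $\mathcal G$ over these roles is *$H$-free* if there is no homomorphism from $H$ to $\mathcal G$. Let $\tau_H(n)$ be the least size of a filter that has no run on $H$, but has a run on every $H$-free ABox with at most $n$ individuals. We define $\kappa$ to be the exponent of $\tau_{K_4}$.

## B Proofs for Section 3

### B.1 Upper Bounds

An *$n$-detector* for a connected CQ $p(y)$ is a filter with a distinguished name $Y$ such that

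- (D1) in every run $c$ on any $\mathcal J$, $\mathcal J\models p(d)$ implies $Y\in c(d)$;
- (D2) every $\mathcal J$ with at most $n$ elements has a run $c$ in which $Y\in c(d)$ iff $\mathcal J\models p(d)$.

In the next lemma, the graph of $p$ includes $y$. For tree-shaped $p(y)$, let $C_p$ be the concept that expresses $p$ using $\sqcap$ and $\exists$.

**Lemma 12.** *A fixed connected CQ $p(y)$ has $n$-detectors of size*

1. *$O(1)$, and independent of $n$, if its graph is a tree;*
2. *$O(n)$ if its graph has a feedback vertex;*
3. *$O(\tau_{K_4}(n))$ if its graph is a subdivision of $K_4$;*
4. *$O(n^2)$ in all cases.*

*Proof.* (1) Use the rule $C_p\sqsubseteq Y$.

(2) We apply the construction of Kikot and Zolin to a feedback vertex $z$. Choose a spanning tree that contains all edges not incident with $z$. For $i\le n$, obtain a tree-shaped CQ $p_i$ as follows. Add $P_i(z)$, and replace each atom $r(v,z)$ outside the tree by $r(v,z')\wedge P_i(z')$, with $z'$ new. Impose the condition $P_1\sqcup\dots\sqcup P_n$ and the rules $C_{p_i}\sqsubseteq Y$.

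A match of $p$ that sends $z$ to an element with $P_i$ in its color gives a match of $p_i$. This proves (D1). For (D2), give each element its own name $P_i$. Then each match of a $p_i$ is a match of $p$.

(3) Take a filter that witnesses $\tau_{K_4}(n)$, and a new name $Y$. Add the atom $\neg Y(y)$ to $p$. Each edge $e$ of $K_4$ corresponds to a path in $p$. Let $C_e[E']$ be the concept that describes this path, including its concept atoms, and demands $E'$ at its end. Replace each constraint $(E,r_e,E')$ by the rule $E\sqcap C_e[E']\sqsubseteq\bot$.

Once the concept names of $p$ and $Y$ are interpreted, the six paths define relations $R_e$ on $\Delta^{\mathcal J}$. The rules say that the original constraints hold on $(\Delta^{\mathcal J},(R_e)_e)$. There is a homomorphism from $K_4$ to this structure iff $p$ has a match at an element outside $Y$. Both (D1) and (D2) follow.

(4) Let $p$ have the variables $v_1=y,v_2,\dots,v_k$. Use names $P_i$ and global *table names* $T^r_{ij}$ and $T^A_i$, for $i,j\le n$ and $r,A$ in $p$. Impose the condition $Z_0\sqcap(P_1\sqcup\dots\sqcup P_n)$ and the rules
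$$P_i\sqcap\exists r.P_j\sqsubseteq T^r_{ij},\qquad P_i\sqcap A\sqsubseteq T^A_i.$$
With an auxiliary role $f$, let $\mathcal O$ contain $\exists f.Y\sqsubseteq Y$ and
$$Z_{l-1}\sqsubseteq\bigsqcap_{i\le n}\exists f.(Z_l\sqcap V^l_i)\qquad(1\le l\le k).$$
Let it contain $B\sqsubseteq\forall f.B$ whenever $B$ is a $P_i$, a $V^l_i$ or a table name, and finally
$$Z_k\sqcap\bigsqcup_i(P_i\sqcap V^1_i)\sqcap\bigsqcap_{A(v_l)\in p}\ \bigsqcup_i(V^l_i\sqcap T^A_i)\sqcap\bigsqcap_{r(v_l,v_m)\in p}\ \bigsqcup_{i,j}(V^l_i\sqcap V^m_j\sqcap T^r_{ij})\sqsubseteq Y.$$
The total size is $O(n^2)$.

For (D1), take a match at $d$ and choose a name $P_{i_l}$ in the color of the image of each $v_l$. Since table names are global, $c(d)$ contains those for all atoms of the match. In a model of $\mathcal O$ that witnesses $c(d)$, follow $f$ through $V^1_{i_1},\dots,V^k_{i_k}$. The last inclusion applies at the end of this path, so $Y\in c(d)$.

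For (D2), give each element its own name and let the table describe $\mathcal J$ exactly. Witness the color of $d$ by the full $n$-ary $f$-tree of depth $k$, with $Y$ true everywhere if $\mathcal J\models p(d)$ and nowhere otherwise. The premise of the last inclusion holds only at leaves that encode a match at $d$, so this is a model of $\mathcal O$. ∎

Point 4, with the added condition $\neg Y$, shows that $\tau_H(n)=O(n^2)$ for each pattern $H$.

**Lemma 13.** *Let $Q\equiv Q_\ell$. If $\ell=0$, then $Q$ is IQ-rewritable. For $\ell=1,2,3$, the size $s_Q(n)$ is $O(n)$, $O(n+\tau_{K_4}(\gamma n))$ and $O(n^2)$, respectively, for a constant $\gamma$.*

*Proof.* We first observe that detectors compose. Suppose that $p(y)$ is the union of $p_0(y)$ and $p_1(v)$, which share only the variable $v$. Take copies of detectors for $p_1(v)$ and for $p_0\wedge Z(v)$, with $Z$ fresh. Add conditions stating that the distinguished name of the first implies the copy of $Z$ in the second, and that each concept name of $p$ implies its copies.

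The result satisfies (D1), because CQs are monotone. It satisfies (D2), because $Z$ can be interpreted as the set of answers to $p_1$. By induction, a connected CQ has a detector whose size is linear in the total size of detectors for its blocks.

Now let $p(x)$ be a CQ in $q_\ell$. For each component of $G^-_p$, keep one atom that joins it to $x$. Replace every other atom $r(v,x)$, including those with $v=x$, by $r(v,x')\wedge X(x')$ with $x'$ new. The resulting CQ $p^X(x)$ is connected, and its blocks are bridges and blocks of $G^-_p$. If $d\in X^{\mathcal J}$, then $\mathcal J\models p(d)$ implies $\mathcal J\models p^X(d)$. The converse holds when $X^{\mathcal J}=\{d\}$.

Combine copies of $\gamma n$-detectors for all these $p^X$, again letting each concept name of the signature imply its copies. Add the conditions $\neg(X\sqcap Y_p)$, where $Y_p$ is the distinguished name for $p^X$. This filter satisfies the assumptions of Lemma 11 for $Q_\ell$, and Lemma 12 gives the size bounds. For $\ell=0$, it does not depend on $n$. ∎

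### B.2 Lower Bounds for the Patterns

**Lemma 14.** *We have*
$$\tau_{H_\circ}(n)\ge n,\qquad \tau_{K_4}(n)=\Omega(n^{3/2}/\log n),\qquad \tau_{H_\square}(n)=\Omega(n^2/\log n),\qquad \tau_{H_\triangle}(n)\ge n^2/2^{O(\sqrt{\log n})}.$$

*Proof.* Consider a filter of size $m=\tau_H(n)$. It has at most $m$ constraints and at most $m$ global names, and it has no run on $H$. Write $[n]=\{1,\dots,n\}$.

*The loop.* Take a run $c$ on the $H_\circ$-free ABox $\{r(i,j)\mid i,j\in[n],\ i\ne j\}$. No single color is a run on $H_\circ$. So for each $i$ there is a constraint $(E,r,E')$ with $c(i)\models E\sqcap E'$. One constraint cannot serve two individuals, since they are joined by $r$. Hence $m\ge n$.

*The patterns $K_4$ and $H_\square$.* Both have vertices $1,2,3,4$, edges $12$ and $34$, and four *crossing* edges $e_1,\dots,e_4$ from $\{1,2\}$ to $\{3,4\}$. In $H_\square$, the edges $e_1,e_2$ lead from 1 to 3, and $e_3,e_4$ lead from 2 to 4. Each vertex is incident with two crossing edges.

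Let $M\subseteq\mathbb Z^4$ be a finite antichain in the componentwise order. For $t\in M$ and a vertex $y$, let $t^y$ be the individual that consists of $y$ and the two coordinates $t_k$ with $e_k$ incident to $y$. Suppose that there are at most $n$ such individuals. For $S\subseteq M$, let $\mathcal G_S$ contain

- $r_{12}(t^1,t^2)$ for $t\in S$;
- $r_{34}(t^3,t^4)$ for $t\in M\setminus S$;
- $r_{e_k}(t^y,u^z)$ whenever $e_k$ leads from $y$ to $z$ and $t,u\in M$ satisfy $t_k\le u_k$.

A homomorphism from $H$ would give $t\in S$ and $u\in M\setminus S$ with $t\le u$. So $\mathcal G_S$ is $H$-free and has a run $c_S$.

The *summary* of $c_S$ records its global names. For each constraint $(E,r_{e_k},E')$, with $e_k$ leading from $y$ to $z$, it also records the least $t_k$ such that $c_S(t^y)\models E$, or the fact that there is none. There are at most $(2n+2)^m$ summaries.

Suppose that $c_S$ and $c_{S'}$ have the same summary and $t\in S\setminus S'$. We claim that $c_S(t^1),c_S(t^2),c_{S'}(t^3),c_{S'}(t^4)$ form a run on $H$. The global names agree. The constraints for $12$ hold as $t\in S$, and those for $34$ hold as $t\notin S'$. Consider a constraint $(E,r_{e_k},E')$ with $c_S(t^y)\models E$. By the summary, $c_{S'}(u^y)\models E$ for some $u$ with $u_k\le t_k$. Since $r_{e_k}(u^y,t^z)\in\mathcal G_{S'}$, we get $c_{S'}(t^z)\not\models E'$. This proves the claim, which is a contradiction.

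All summaries are therefore distinct, and $m=\Omega(|M|/\log n)$. For $K_4$, let $L=\lfloor\sqrt n/2\rfloor$ and let $M$ be a largest set of tuples in $[L]^4$ with equal coordinate sum. It gives at most $4L^2\le n$ individuals, and $|M|\ge L^3/4$. For $H_\square$, take $M=\{(i,-i,j,-j)\mid 1\le i,j\le n/4\}$.

*The pattern $H_\triangle$.* By [Behrend, 1946; Ruzsa and Szemerédi, 1978], there is a tripartite graph on $[n]$ with $N\ge n^2/2^{O(\sqrt{\log n})}$ triangles in which each edge lies in exactly one triangle. Write a triangle as $t=(t^1,t^2,t^3)$, according to the parts.

Let $k=2\lceil\log_2n\rceil+2$. As in [Erdős, 1947], there is a $Z\subseteq[n]^2$ such that neither $Z$ nor its complement contains a product of two $k$-element sets. Indeed, a random $Z$ fails with probability at most $2n^{2k}2^{-k^2}<1$.

Let $\sigma$ map the triangles to $\{1,2,3\}$. Delete from each triangle $t$ the edge opposite to $t^{\sigma(t)}$, and let $R_{yz}$ be the set of remaining edges from part $y$ to part $z$, for $y<z$. In the ABox $\mathcal G_\sigma$, interpret the two roles from $y$ to $z$ as
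$$R_{yz}\cup Z\qquad\text{and}\qquad R_{yz}\cup([n]^2\setminus Z).$$
Their intersection is $R_{yz}$, and no triangle remains. So $\mathcal G_\sigma$ is $H_\triangle$-free and has a run $c_\sigma$.

For a constraint $(E,r,E')$, consider the set of individuals whose color satisfies $E$ and the set of those whose color satisfies $E'$. Their product avoids $Z$ or its complement, so one of them has fewer than $k$ elements. The summary of $c_\sigma$ now records the global names and, for each constraint, such a set and which of the two it is. There are $2^{O(m\log^2n)}$ summaries.

Suppose that $\sigma_1,\sigma_2,\sigma_3$ have the same summary and that $\sigma_y(t)=y$ for some triangle $t$ and $y=1,2,3$. Give each vertex $y$ of $H_\triangle$ the color $c_{\sigma_y}(t^y)$. The edge $(t^y,t^z)$ remains under both $\sigma_y$ and $\sigma_z$. For each constraint, one of its two sets is the same in both runs. A violation between $y$ and $z$ would thus already be a violation in $c_{\sigma_y}$ or in $c_{\sigma_z}$. So we have a run on $H_\triangle$, which is impossible.

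Hence the maps with a given summary take at most two values at each triangle, and there are at most $2^N$ of them. It follows that $3^N\le2^N\cdot2^{O(m\log^2n)}$, that is, $m=\Omega(N/\log^2n)$. ∎

### B.3 From OMQs to Patterns

Let $\mathcal B$ be a $\Sigma$-ABox with an individual $a$, and let $H$ be a pattern. An *$H$-layout* of $\mathcal B$ is a map $\pi$ from $\mathsf{ind}(\mathcal B)$ to the vertices of $H$, together with a declaration of each role assertion $r(b,b')$ as one of the following:

- *rigid*, which requires $\pi(b)=\pi(b')$;
- *tied to* a role $s$, which requires $s(\pi(b),\pi(b'))\in H$;
- *loose*.

All assertions that mention $a$ must be loose.

For a non-empty ABox $\mathcal G$ over the roles of $H$, the *blow-up* $\mathcal B[\mathcal G]$ has the individuals $(b,i)$ for $b\in\mathsf{ind}(\mathcal B)$ and $i\in\mathsf{ind}(\mathcal G)$, where all $(a,i)$ are identified with $a$. It contains $A((b,i))$ if $A(b)\in\mathcal B$. It contains $r((b,i),(b',j))$ if $r(b,b')\in\mathcal B$ is loose, or rigid with $i=j$, or tied to $s$ with $s(i,j)\in\mathcal G$. The projection from $\mathcal B[\mathcal G]$ to $\mathcal B$ is a homomorphism.

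**Lemma 15.** *Let $\ell\le2$ and $Q\not\equiv Q_\ell$. Then there are $H\in\mathcal H_\ell$ and a $\Sigma$-ABox $\mathcal B$ with an $H$-layout such that $\mathcal B$ and all its blow-ups are consistent with $\mathcal T$, $\mathcal B\models Q(a)$, and $\mathcal B[\mathcal G]\not\models Q(a)$ for every $H$-free $\mathcal G$.*

*Proof.* Take $\mathcal A$ with $\mathcal A\models Q(a)$ and a model $\mathcal I$ of $\mathcal A$ and $\mathcal T$ with $\mathcal I\not\models q_\ell(a)$. All homomorphisms between ABoxes and interpretations below fix $a$, and all matches are at $a$.

A *lift* is a $\Sigma$-ABox $\mathcal B$ with a homomorphism $h$ to $\mathcal I$. Build an interpretation $\mathcal I_{\mathcal B}$ from $\mathcal B$ by attaching to each $b$ the unraveling of $\mathcal I$ at $h(b)$. Its elements are the sequences $b\,r_1d_1\cdots r_kd_k$, with $k\ge0$, that describe walks from $h(b)$ in $\mathcal I$ along possibly inverse roles. A sequence satisfies the concept names of the endpoint of its walk. The edges are the role assertions of $\mathcal B$ and an $r$-edge from each sequence $w$ to each sequence $w\,r\,d$. We use three facts.

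(a) The endpoint map is a homomorphism to $\mathcal I$ and a bisimulation. So $\mathcal I_{\mathcal B}$ is a model of $\mathcal T$ and $\mathcal B$.

(b) Every cycle in $\mathcal I_{\mathcal B}$ consists of assertions of $\mathcal B$.

(c) A homomorphism $\rho:\mathcal B'\to\mathcal B$ makes $\mathcal B'$ a lift, and extends to a homomorphism from $\mathcal I_{\mathcal B'}$ to $\mathcal I_{\mathcal B}$.

Call a lift *positive* if $\mathcal B\models Q(a)$. For instance, $\mathcal A$ is positive. Let $\Gamma(\mathcal B)$ be the finite set of contractions of CQs in $q$ that have a match in $\mathcal I_{\mathcal B}$. By (a), all members of $\Gamma(\mathcal B)$ have level greater than $\ell$, and $\Gamma(\mathcal B)\ne\emptyset$ if $\mathcal B$ is positive.

Choose a positive lift $\mathcal B_0$ for which $\Gamma(\mathcal B_0)$ is inclusion-minimal, and choose $p\in\Gamma(\mathcal B_0)$ with the fewest variables. Every match of $p$ in $\mathcal I_{\mathcal B_0}$ is injective, as otherwise $\Gamma(\mathcal B_0)$ would contain a proper contraction of $p$. Apply Lemma 8 to $G^-_p$, obtaining a subgraph $F$ and a contraction map $\varphi$ from $F$ onto some $H\in\mathcal H_\ell$.

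Now consider pairs $(\mathcal B,\rho)$ with $\rho:\mathcal B\to\mathcal B_0$ a homomorphism and $\mathcal B$ positive. By (c) and minimality, $\Gamma(\mathcal B)=\Gamma(\mathcal B_0)$, so $p$ has a match in $\mathcal I_{\mathcal B}$. Every such match $g$ is injective, because its composition with the extension of $\rho$ is. By (b), $g$ maps the atoms of $F$ to assertions of $\mathcal B$. Call the restriction of $\rho\circ g$ to the variables of $F$ the *trace* of $g$. It is an injective map into $\mathsf{ind}(\mathcal B_0)\setminus\{a\}$.

There are only finitely many such maps. Choose $(\mathcal B,\rho)$ so that its set $\Lambda$ of traces is inclusion-minimal, and fix $\lambda\in\Lambda$.

Define a layout of $\mathcal B$ as follows. Put $\pi(b)=\varphi(v)$ if $\rho(b)=\lambda(v)$, and choose $\pi(b)$ arbitrarily if there is no such $v$. Consider an assertion $r(b,b')$ such that $\rho(b)=\lambda(v)$ and $\rho(b')=\lambda(v')$ for an atom $r(v,v')$ of $F$. If this atom is contracted, the assertion is rigid. If the atom becomes the edge $e$ of $H$, the assertion is tied to $r_e$ or $r_e^-$, according to the orientation of $e$. All other assertions are loose. This is well defined since $\lambda$ is injective and avoids $a$.

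Every blow-up is a lift via its projection, and is thus consistent with $\mathcal T$. Suppose that $\mathcal B[\mathcal G]$ is positive. By (c), its traces belong to $\Lambda$. By minimality, some match $g$ of $p$ in $\mathcal I_{\mathcal B[\mathcal G]}$ has trace $\lambda$. Write $g(v)=(b_v,i_v)$ for the variables $v$ of $F$.

A contracted atom $r(v,v')$ is mapped to a copy of a rigid assertion, so $i_v=i_{v'}$. Any other atom of $F$ is mapped to a copy of an assertion tied to the corresponding role $s$, so $s(i_v,i_{v'})\in\mathcal G$. Therefore $\varphi(v)\mapsto i_v$ is a well-defined homomorphism from $H$ to $\mathcal G$, and $\mathcal G$ is not $H$-free. ∎

**Lemma 16.** *For $H$ and $\mathcal B$ as in Lemma 15 and $\beta=|\mathsf{ind}(\mathcal B)|$, we have $\tau_H(n)=O(s_Q(\beta n))$.*

*Proof.* Let $\mathfrak F'$ be the filter of Lemma 9 for a smallest $\beta n$-rewriting of $Q$. It has no run on $\mathcal B\cup\{X(a)\}$. It has a run on $\mathcal B[\mathcal G]\cup\{X(a)\}$ for every $H$-free $\mathcal G$ with at most $n$ individuals.

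We build a filter $\mathfrak F$ over the roles of $H$. For each $b\in\mathsf{ind}(\mathcal B)$, take a copy of $\mathfrak F'$ without its constraints, marking its symbols by the superscript $b$. Add the condition $A^b$ for each $A(b)\in\mathcal B\cup\{X(a)\}$. For each constraint $(E_1,r,E_2)$ of $\mathfrak F'$ and each $r(b,b')\in\mathcal B$, add

- the condition $\neg(E_1^b\sqcap E_2^{b'})$, if the assertion is rigid;
- the constraint $(E_1^b,s,E_2^{b'})$, if it is tied to $s$;
- a new global name $W$ with the conditions $E_1^b\to W$ and $E_2^{b'}\to\neg W$, if it is loose.

The size of $\mathfrak F$ is $O(|\mathfrak F'|)$.

Let $c'$ be a run of $\mathfrak F'$ on $\mathcal B[\mathcal G]\cup\{X(a)\}$. Give $i\in\mathsf{ind}(\mathcal G)$ the color whose $b$-th copy is $c'((b,i))$. Make the name $W$ above true iff $c'((b,i))\models E_1$ for some $i$. In that case, no $c'((b',j))$ satisfies $E_2$, because the assertion is loose. This is a run of $\mathfrak F$ on $\mathcal G$.

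If $c$ were a run of $\mathfrak F$ on $H$, we could give each $b$ the $b$-th copy of $c(\pi(b))$. By the three clauses above, this would be a run of $\mathfrak F'$ on $\mathcal B\cup\{X(a)\}$. So $\mathfrak F$ has no run on $H$. ∎

### B.4 The Main Theorems

*Proof of Theorem 3.* Lemmas 12 and 14 give $3/2\le\kappa\le2$. The general bound $O(n^2)$, Point 1 and the upper bound in Point 2 are Lemma 13.

If $Q$ has level $\ell\ge1$, then $Q\not\equiv Q_{\ell-1}$. As $s_Q$ is non-decreasing, Lemmas 15 and 16 give $s_Q(n)=\Omega(\tau_H(\lfloor n/\beta\rfloor))$ for some $H\in\mathcal H_{\ell-1}$. All explicit lower bounds now follow from Lemma 14.

For $\ell=2$, the exponent of $s_Q$ is at most $\kappa$ by Lemma 13. It is at least $\kappa$ because $\tau_H$ has exponent $\kappa$ or $2$ for each $H\in\mathcal H_1$. ∎

*Proof of Theorem 5.* The core is a contraction of $q$, so the level of $Q$ is at most that of the core. Conversely, let $Q\equiv Q_\ell$. Evaluating $q_\ell$ on $q$, viewed as an ABox, yields a contraction $p$ of level at most $\ell$ that maps homomorphically to $q$, fixing $x$. Then $p$ is equivalent to $q$, so the core is isomorphic to a subquery of $p$. Passing to a subgraph does not increase the level, since every proper subgraph of a subdivision of $K_4$ has a feedback vertex. ∎

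## C Proofs for Section 4

*Proof of Theorem 6.* The level is at most $\ell$ iff $Q\subseteq Q_\ell$. We use the containment bound of Bourhis and Lutz [2016], in the refined form given in the appendix of [Feier et al., 2018]. For unary OMQs, it provides a nondeterministic algorithm whose running time is doubly exponential in a polynomial of the TBox size, the maximum size of a CQ, and the logarithm of the number of CQs. As $q_\ell$ consists of exponentially many CQs, none larger than $q$, we obtain 2NExpTime.

In the setting of Theorem 5, guess a contraction of $q$ and a homomorphism from it to $q$ that fixes $x$, and check the level of the contraction in polynomial time.

For hardness, let $G$ be a connected simple graph with a vertex $v$. Add a disjoint triangle on $x,y_1,y_2$ and the edge $xv$. Obtain $q(x)$ by representing each edge by $r$-atoms in both directions.

If $G$ is 3-colorable, then the core of $q$ is the triangle, which has level 1. Otherwise the core is an induced subquery that is not 3-colorable. It therefore contains a cycle of $G$ with all edges doubled. The block containing this cycle has no feedback vertex and is not a subdivision of $K_4$, so the core has level 3. ∎
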